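\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\allowdisplaybreaks

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\one}{\mathbf 1}

\title{Well-posedness of Exploratory Utility Maximization with Tsallis Entropy and a General Temperature Function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
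We study when the entropy-regularized Merton problem has a finite value. The utility has constant relative risk aversion $1-p$, the number of stocks and the Tsallis index are arbitrary, and the temperature is any positive, locally bounded Borel function of wealth. Two explicit indices of the temperature govern the answer, one at zero wealth and one at infinite wealth. For $0<p<1$, the problem is well-posed if and only if both indices are finite. The criterion is exact at every horizon, including the critical one. For $p\le 0$, the same condition is necessary and sufficient for well-posedness of small multiples of the temperature, and we compute the critical horizon when the temperature has borderline asymptotics at zero. These results address a question of Chen and Gu, who asked for a unified treatment of well-posedness. Finally, for the temperature $\gamma w^p$, we extend their semi-closed-form solutions from the Tsallis indices $1$ and $3$ to every index for which the value can be finite.
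\end{abstract}

\noindent\emph{Key words: Reinforcement learning; Merton problem; Well-posedness; Tsallis entropy; Temperature function; Local time}

\section{Introduction}

In the portfolio problem of Merton \cite{merton}, an investor with constant relative risk aversion (CRRA) trades in a Black--Scholes market to maximize expected utility. Over a finite horizon the value is finite, and it is optimal to hold constant fractions of wealth in the stocks. These fractions depend on market coefficients that are hard to estimate, which has motivated methods that learn a strategy directly.

Wang, Zariphopoulou and Zhou \cite{wzz} formulate reinforcement learning in continuous time by replacing each action with a probability density and rewarding its entropy. The weight of this reward is called the temperature. Tang, Zhang and Zhou \cite{tzz} analyze the resulting Hamilton--Jacobi--Bellman equations, and Jia and Zhou \cite{jz} develop actor-critic algorithms. Donnelly and Jaimungal \cite{dj} and Bo et al.\ \cite{bo} use the entropy of Tsallis \cite{tsallis}, which has an index $\beta$ and leads to non-Gaussian policies.

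In utility maximization, the entropy reward can make the value infinite. Jiang, Saunders and Weng \cite{jsw} solve the logarithmic case with Shannon entropy. For the utility $w^p/p$, Chen and Gu \cite{cg} show that Shannon entropy with a wealth-independent temperature gives an infinite value when $0<p<1$. They then take the temperature $\gamma w^p$ and solve the cases $\beta=1$ and $\beta=3$ by reduction to an ordinary differential equation (ODE). For $p<0$ they find that the value can become infinite beyond a critical horizon. Dai et al.\ \cite{ddjz} also prove ill-posedness for a constant temperature, and avoid it by using a recursive objective. Li et al.\ \cite{lyyz} treat Shannon entropy with the temperature $\gamma(t)w^p$ in a model with several assets, consumption and a constraint on the policy mean. They obtain well-posedness for $0<p<1$, and sufficient conditions for $p<0$. To our knowledge, the existing results for the additive problem with unbounded actions concern temperatures that are independent of wealth or proportional to $w^p$. In their conclusion, Chen and Gu ask whether well-posedness can be decided in a unified way.

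Our main contribution is such a criterion for their model. It assumes no homogeneity, monotonicity or continuity of the temperature $\lambda(w)$. We define two indices, $\Lambda_0$ and $\Lambda_\infty(T)$, through one-dimensional integrals of $\lambda$. Theorem \ref{thm:main} shows that both must be finite for the problem to be well-posed. Their finiteness is also sufficient when $0<p<1$, and is sufficient after scaling down the temperature when $p\le0$. For example, with Shannon entropy, $0<p<1$ and a bounded temperature, the value is finite if and only if
\[
\int_0^1\lambda(w)e^{-c/\lambda(w)}\,\frac{dw}{w}<\infty\quad\text{for some }c>0.
\]
The second index detects a source of ill-posedness at large wealth, which does not occur for the temperatures studied before. It depends on the horizon and on the market price of risk, but not on risk aversion. For $p\le0$, Theorem \ref{thm:critical} gives the critical horizon of temperatures with borderline asymptotics at zero. Theorem \ref{thm:ver} solves the problem with temperature $\gamma w^p$ and $d$ stocks for all $\beta>d/(d+2)$ and all horizons. This range of $\beta$ cannot be enlarged.

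Several ingredients are classical. The entropy maximizers are the generalized Gaussians of Lutwak, Yang and Zhang \cite{lyz}. Maximizing first over densities with given moments is a standard step; see, e.g., \cite{ddjz}. Our upper bounds use one-dimensional occupation estimates in the spirit of Krylov \cite{krylov}. The functional with which we measure temperatures has the form of Amemiya's formula for an Orlicz norm \cite{rr}. The exponential weight in $\Lambda_\infty(T)$ reflects the largest probability of reaching a goal by a deadline, found by Kulldorff \cite{kulldorff} and Browne \cite{browne}. The main work is to bound the entropy reward from above and from below by the same functional of an arbitrary temperature.

Section \ref{sec:model} sets up the model and introduces this functional. Section \ref{sec:wp} states the well-posedness results, Section \ref{sec:opt} gives the optimal strategy for the homogeneous temperature, and Section \ref{sec:conclusion} concludes. The longer proofs are in the Appendix.

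\section{Problem Formulation}\label{sec:model}

\subsection{Model Setup}

The market has a bond with interest rate $r\in\R$ and $d$ stocks with drift $\mu\in\R^d$ and invertible volatility matrix $\sigma$. Put
\[
\eta=\sigma^{-1}(\mu-r\one),\qquad \kappa=|\eta|.
\]
We work on a filtered probability space that satisfies the usual conditions and carries a one-dimensional Brownian motion $B$. A control $\pi=\{\pi_t\}_{0\le t\le T}$ is a progressively measurable family of probability densities for the vector $u\in\R^d$ of wealth fractions. Write
\begin{equation}\label{eq:moments}
x_t=\int\sigma^\top u\,\pi_t(u)\,du,\qquad
v_t=\int|\sigma^\top u-x_t|^2\pi_t(u)\,du,\qquad a_t=|x_t|^2+v_t.
\end{equation}
The exploratory wealth process of \cite{cg} is
\[
dW_t=W_t\big[(r+\eta\cdot x_t)\,dt+\sqrt{a_t}\,dB_t\big],\qquad W_0=w>0.
\]
Hence $Y=\log W$ satisfies
\begin{equation}\label{eq:Y}
dY_t=\big(r+\eta\cdot x_t-\tfrac12a_t\big)dt+\sqrt{a_t}\,dB_t,
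\qquad |\eta\cdot x_t|\le\kappa\sqrt{a_t}.
\end{equation}
For $p<1$, let $U_p(w)=w^p/p$ if $p\ne0$, and $U_0(w)=\log w$. For $\beta>0$, the Tsallis entropy of a density is
\[
\HH(\pi)=\int H_\beta(\pi(u))\,du,\qquad
H_\beta(z)=\frac{z-z^\beta}{\beta-1}\quad(\beta\neq1),\qquad H_1(z)=-z\log z.
\]
A \emph{temperature function} is a locally bounded Borel function $\lambda:(0,\infty)\to(0,\infty)$.

\begin{definition}\label{def:adm}
Let $\Pi_0$ be the set of controls with $\E\int_0^Ta_t\,dt<\infty$ and $\E|U_p(W_T)|<\infty$. A control is \emph{admissible}, written $\pi\in\Pi$, if it belongs to $\Pi_0$ and $\E\int_0^T\lambda(W_t)|\HH(\pi_t)|\,dt<\infty$.
\end{definition}

The exploratory problem is
\begin{equation}\label{eq:problem}
V(T,w)=\sup_{\pi\in\Pi}J(\pi),\qquad
J(\pi)=\E\Big[U_p(W_T)+\int_0^T\lambda(W_t)\HH(\pi_t)\,dt\Big].
\end{equation}
The model is time-homogeneous, so $T$ is the remaining horizon. As in \cite{cg}, the problem is called \emph{well-posed} if $V(T,w)<\infty$.

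\begin{remark}
In \cite{cg}, the last integrability condition has $\int|H_\beta(\pi_t(u))|\,du$ in place of $|\HH(\pi_t)|$. Our version, also used in \cite{lyyz}, keeps $\Pi$ nonempty for every $\lambda$. Our upper bounds apply a fortiori to the smaller class. If $\lambda(w)\le C(w^m+w^{-m})$ for some $C$ and $m$, all the controls we construct belong to the smaller class, so the results hold under either definition.
\end{remark}

\subsection{How to Measure a Temperature Function?}

We first exclude the small Tsallis indices.

\begin{proposition}\label{prop:small}
If $0<\beta\le d/(d+2)$, then $V(T,w)=\infty$ for every $\lambda$, $p<1$, $T>0$ and $w>0$.
\end{proposition}

\begin{proof}
The function $(e+|u|)^{-d-2}(\log(e+|u|))^{-1/\beta}$ has a finite second moment, and its $\beta$th power is not integrable. Restricting it to large balls, normalizing and rescaling gives centered densities $\rho_n$ with $v=1$ and finite entropies $\HH(\rho_n)\to\infty$. Use $\rho_n$ until $W$ leaves $(w/2,2w)$. Afterwards use the uniform density on a centered unit cube, which has zero entropy. The wealth process does not depend on $n$, so $J\to\infty$.
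\end{proof}

From now on $\beta>d/(d+2)$. Set
\[
\alpha=\frac{d(1-\beta)}2<1,\qquad b_\beta=\frac{d}{(d+2)\beta-d},
\]
and define a probability density on $\R^d$, with normalizing constant $Z$, by
\[
\rho(\xi)=\begin{dcases}
Z^{-1}\big[1-(\beta-1)b_\beta|\xi|^2\big]_+^{1/(\beta-1)},&\beta\ne1,\\
Z^{-1}\exp(-b_1|\xi|^2),&\beta=1.
\end{dcases}
\]
For $x\in\R^d$ and $v>0$, put
\begin{equation}\label{eq:pixv}
\pi^{x,v}(u)=\frac{|\det\sigma|}{v^{d/2}}\,\rho\Big(\frac{\sigma^\top u-x}{\sqrt v}\Big),
\qquad K=\frac{2\beta b_\beta}{d}\Big(\frac{|\det\sigma|}{Z}\Big)^{\beta-1}.
\end{equation}
The following lemma is a form of the moment-entropy inequality \cite{lyz}.

\begin{lemma}\label{lem:entropy}
Among densities with moments $(x,v)$ in the sense of \eqref{eq:moments}, $\pi^{x,v}$ is the unique maximizer of $\HH$. The maximum is
\[
h(v)=\frac{1-Kv^\alpha}{\beta-1}\quad(\beta\ne1),\qquad
h(v)=\frac d2\log\frac{2\pi ev}{d}-\log|\det\sigma|\quad(\beta=1).
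\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

In all cases $h'(v)=\frac{dK}{2}v^{\alpha-1}$. Thus $h$ is increasing and strictly concave, and $h(v)/v\to0$ as $v\to\infty$. It has a unique zero $v_0$, and it is bounded above exactly when $\beta>1$. We call $\pi^{0,v_0}$ the \emph{idle control}. It earns no entropy reward and is always admissible.

With a large variance $v$, log-wealth crosses an interval of length $dy$ in a time of order $dy/v$. It earns an entropy reward of order $\lambda h(v)\,dy/v$ on the way. This suggests using the variable $q=1/v$ and the functions
\[
\varphi(q)=q\,h(1/q)\quad(0<q\le1/v_0),\qquad\varphi(0)=0,\qquad
g(z)=\max_{0\le q\le1/v_0}\{\varphi(q)-zq\}\quad(z\ge0).
\]
For a positive Borel function $f$ on an interval $I$ and a time budget $\tau>0$, define
\begin{equation}\label{eq:norm}
\|f\|_{I,\tau}=\inf_{c\ge0}\Big\{c\tau+\int_If(y)\,g\Big(\frac{c}{f(y)}\Big)dy\Big\}\in[0,\infty].
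\end{equation}

\begin{lemma}\label{lem:norm}~
\begin{enumerate}
\item We have $g(0)>0$, and
\[
g(z)=g(0)e^{-2z/d}\quad(\beta=1),\qquad
g(z)=g(0)[1-(\beta-1)z]_+^{1-1/\alpha}\quad(\beta\ne1).
\]
For numbers $f,v>0$ and $c\ge0$,
\begin{equation}\label{eq:young}
fh^+(v)\le c+vfg(c/f).
\end{equation}
\item The quantity $\|f\|_{I,\tau}$ is nondecreasing in $f$ and $I$, positively homogeneous in $f$, and at most $g(0)\int_If$. It is finite if and only if its values on the bounded subintervals of $I$ are uniformly bounded.
\item If $I$ and $f$ are bounded, then
\[
\|f\|_{I,\tau}=\max\Big\{\int_If\varphi(q)\,dy:\ q:I\to[0,1/v_0]\text{ Borel},\ \int_Iq\,dy\le\tau\Big\}.
\]
In particular, $\|1\|_{I,\tau}=\tau h(|I|/\tau)$ when $|I|/\tau$ is large enough.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix \ref{app:lemmas}.
\end{proof}

\section{Well-posedness}\label{sec:wp}

Put
\[
\lambda_-(y)=\lambda(e^y),\qquad\lambda_+(y)=e^{-y}\lambda(e^y),\qquad I_n=[n^2,(n+1)^2].
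\]
The indices of the temperature at zero and at infinity are
\begin{align*}
\Lambda_0&=\limsup_{L\to\infty}\frac{\|\lambda_-\|_{[-L,0],1}}{1+|U_p(e^{-L})|},\\[4pt]
\Lambda_\infty(T)&=\begin{dcases}
\sup_{n\ge1}\ e^{\kappa\sqrt{2T}\,n}\,\|\lambda_+\|_{I_n,1/n},&\kappa>0,\\
\|\lambda_+\|_{[1,\infty),1},&\kappa=0.
\end{dcases}
\end{align*}
The first compares the entropy reward earned while losing wealth with the disutility of the loss. The second weighs the reward available at a high level of wealth by the probability of reaching that level.

\begin{theorem}[\textbf{Well-posedness Criterion}]\label{thm:main}
Let $\beta>d/(d+2)$, $p<1$, $T>0$ and $w>0$, and let $\lambda$ be any temperature function.
\begin{enumerate}
\item If $\Lambda_0=\infty$ or $\Lambda_\infty(T)=\infty$, then $V(T,w)=\infty$.
\item If $0<p<1$, then $V(T,w)<\infty$ if and only if $\Lambda_0<\infty$ and $\Lambda_\infty(T)<\infty$.
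\item If $p\le0$, there are constants $0<c_*\le C_*<\infty$, independent of $\lambda$ and $w$, such that
\[
V(T,w)<\infty\ \text{ if }\Lambda_0<c_*\text{ and }\Lambda_\infty(T)<\infty,
\qquad V(T,w)=\infty\ \text{ if }\Lambda_0>C_*.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Finiteness is proved in Appendix \ref{app:upper}, and divergence in Appendix \ref{app:lower}.
\end{proof}

Both indices are positively homogeneous in $\lambda$, which gives the following equivalences.

\begin{corollary}
For every $p<1$, the problem with temperature $\gamma\lambda$ is well-posed for some $\gamma>0$ if and only if $\Lambda_0<\infty$ and $\Lambda_\infty(T)<\infty$. It is then well-posed for all small $\gamma>0$. For $p\le0$, it is well-posed for all $\gamma>0$ if and only if $\Lambda_0=0$ and $\Lambda_\infty(T)<\infty$.
\end{corollary}

\begin{remark}
The proof bounds the positive part of the entropy reward, and its divergent controls have nonnegative entropy. Theorem \ref{thm:main} therefore extends to any measurable $\lambda(t,w)$ lying between two positive multiples of $\lambda(w)$, with $c_*$ and $C_*$ rescaled by these multiples. This covers $\gamma(t)\lambda(w)$ with $\gamma$ positive and continuous.
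\end{remark}

When $\kappa>0$, the index at infinity produces a critical horizon for every $p$.

\begin{proposition}\label{prop:tail}
Let $\kappa>0$.
\begin{enumerate}
\item Put $b_\infty=\liminf_n\big(-\frac1n\log\int_{I_n}\lambda_+\,dy\big)$. Then $\Lambda_\infty(T)$ is finite if $\kappa\sqrt{2T}<b_\infty$, and infinite if $\kappa\sqrt{2T}>b_\infty$.
\item Suppose that, for large $w$, $\lambda(w)$ lies between two positive multiples of
\[
w(\log w)^m\exp\big(-\kappa\sqrt{2T\log w}\big).
\]
Then $\Lambda_\infty(T)<\infty$ if and only if $m\le\frac12$ when $\beta>1$, $m<\frac12$ when $\beta=1$, and $m\le\frac12-\alpha$ when $\beta<1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Taking $q=1/(n(2n+1))$ in Lemma \ref{lem:norm} gives, for large $n$,
\[
C^{-1}n^{-2}\int_{I_n}\lambda_+\,dy\le\|\lambda_+\|_{I_n,1/n}\le g(0)\int_{I_n}\lambda_+\,dy.
\]
This proves the first claim. In the second, the same lemma shows that the $n$th term in the definition of $\Lambda_\infty(T)$ is of exact order $n^{2m-1}h(n^2)$.
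\end{proof}

\subsection{The Case where $0<p<1$}

Here the condition at zero is an integral test. It involves neither $p$, nor $T$, nor the market coefficients.

\begin{corollary}
Let $0<p<1$. The problem is well-posed if and only if $\Lambda_\infty(T)<\infty$ and
\[
\begin{dcases}
\int_0^1(\lambda(w)-c)^+\,\frac{dw}w<\infty\ \text{ for some }c>0,&\beta>1,\\
\int_0^1\lambda(w)e^{-c/\lambda(w)}\,\frac{dw}w<\infty\ \text{ for some }c>0,&\beta=1,\\
\int_0^1\min\{\lambda(w),\lambda(w)^{1/\alpha}\}\,\frac{dw}w<\infty,&\beta<1.
\end{dcases}
\]
\end{corollary}

\begin{proof}
Since $U_p(0+)=0$, Lemma \ref{lem:norm} shows that $\Lambda_0<\infty$ if and only if $\int_{-\infty}^0\lambda_-g(c/\lambda_-)\,dy<\infty$ for some $c>0$. This is the claim for $\beta=1$. For $\beta<1$ and fixed $c>0$, the function $fg(c/f)$ is comparable to $\min\{f,f^{1/\alpha}\}$. For $\beta>1$, it lies between positive multiples of $(f-2(\beta-1)c)^+$ and $(f-(\beta-1)c)^+$.
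\end{proof}

For instance, take Shannon entropy and a bounded temperature equal to $(\log\log(1/w))^{-m}$ near zero. The problem is well-posed exactly when $m\ge1$. Decay at the rate of an iterated logarithm is thus enough to remove the ill-posedness found in \cite{cg,ddjz}.

\subsection{The Case where $p\le0$}

When $0<\Lambda_0<\infty$, the size of the temperature matters. For $p<0$, the threshold is described by an ODE that extends those of \cite{cg}. We introduce it for all $p\ne0$. Put
\[
\bar r=r+\frac{\kappa^2}{2(1-p)},\qquad\hat x=\frac{\eta}{1-p},\qquad
\hat v(z)=\Big(\frac{dK}{(1-p)z}\Big)^{1/(1-\alpha)}\quad(z>0),
\]
and
\[
G(z)=\max_{v>0}\Big\{h(v)-\frac{1-p}2zv\Big\}=h(\hat v(z))-\frac{dK}2\hat v(z)^\alpha.
\]
The unique maximizer is $\hat v(z)$. For $\gamma>0$, consider
\begin{equation}\label{eq:ode}
z'=p\,\big(\bar rz+G(z)\big),\qquad z(0)=1/\gamma,
\end{equation}
and let $[0,\delta(\gamma))$ be the maximal interval of its positive solution.

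\begin{proposition}\label{prop:ode}
If $p<0$ and $\bar rz+G(z)>0$ on $(0,1/\gamma]$, then
\[
\delta(\gamma)=\frac1{|p|}\int_0^{1/\gamma}\frac{dz}{\bar rz+G(z)}<\infty,
\]
and the solution decreases to $0$ at $\delta(\gamma)$. In all other cases with $p\neq0$, $\delta(\gamma)=\infty$.
\end{proposition}

\begin{proof}
The function $G$ is smooth and decreasing, $G(0+)=h(\infty)\in(0,\infty]$, and $G(z)\ge-(1-p)v_0z/2$. The vector field therefore grows at most linearly at infinity, so a solution can end only at zero. For $p>0$, the field is positive near zero. For $p<0$, either $\bar rz+G(z)$ has a zero in $(0,1/\gamma]$, which the solution cannot cross, or it is bounded below there by a positive constant. In the latter case we separate variables.
\end{proof}

\begin{theorem}[\textbf{Critical Horizon}]\label{thm:critical}
Suppose that $\Lambda_\infty(T)<\infty$, and let $\gamma\in(0,\infty)$.
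\begin{enumerate}
\item Let $p<0$ and $\lambda(w)/w^p\to\gamma$ as $w\downarrow0$. The problem is well-posed if $T<\delta(\gamma)$ and ill-posed if $T>\delta(\gamma)$.
\item Let $p=0$ and $\lambda(e^{-y})h(y)/y\to\gamma$ as $y\to\infty$. Put
\[
\Theta=\gamma T\quad(\beta\ge1),\qquad\Theta=\gamma(2\alpha)^\alpha T^{1-\alpha}\quad(\beta<1).
\]
The problem is well-posed if $\Theta<1$ and ill-posed if $\Theta>1$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:critical}.
\end{proof}

\section{Optimal Strategy}\label{sec:opt}

For the homogeneous temperature we can identify the optimal control and also settle the critical horizon itself.

\begin{theorem}[\textbf{Verification Theorem}]\label{thm:ver}
Let $\beta>d/(d+2)$, $p<1$, $p\ne0$ and $\lambda(w)=\gamma w^p$. Let $z$ solve \eqref{eq:ode}.
\begin{enumerate}
\item If $T<\delta(\gamma)$, then $V(T,w)=\gamma z(T)w^p/p$. The optimal control is unique up to null sets and is given by
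\begin{equation}\label{eq:optimal}
\hat\pi_t=\pi^{\hat x,\,\hat v(z(T-t))}.
\end{equation}
\item If $T=\delta(\gamma)<\infty$, then $V(T,w)=0$. An optimal control exists if and only if $\beta>1$, and it is then given by \eqref{eq:optimal} for $t>0$.
\item If $T>\delta(\gamma)$, then $V(T,w)=\infty$.
\end{enumerate}
\end{theorem}

\begin{proof}
See Appendix \ref{app:ver}.
\end{proof}

For every $\beta$, the mean of $\hat\pi_t$ is the Merton portfolio $(\sigma\sigma^\top)^{-1}(\mu-r\one)/(1-p)$, and its covariance is $d^{-1}\hat v(z(T-t))(\sigma\sigma^\top)^{-1}$. The law is a Student distribution for $\beta<1$, is Gaussian for $\beta=1$, and is supported on an ellipsoid for $\beta>1$. For $d=1$ and $\beta=3$ we have $K=3\sigma^2/(4\pi^2)$ and
\[
G(z)=\frac12-\frac{\sqrt{3(1-p)\sigma^2z}}{2\pi}.
\]
The substitution $y=\gamma z$ then recovers the ODE and the semicircle law of \cite{cg}.

We can now classify all power temperatures.

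\begin{corollary}
Let $\lambda(w)=\gamma w^m$ with $\gamma>0$ and $m\in\R$. The problem is well-posed if and only if both of the following conditions hold.
\begin{enumerate}
\item Either $m<1$, or $m=1$, $\kappa=0$ and $\beta>1$.
\item When $0<p<1$: either $m>0$, or $m=0$ and $\beta>1$.\\
When $p=0$: $m\ge0$.\\
When $p<0$: either $m>p$, or $m=p$ and $T\le\delta(\gamma)$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemma \ref{lem:norm}, the first condition is equivalent to $\Lambda_\infty(T)<\infty$. For large $L$, the same lemma shows that $\|\lambda_-\|_{[-L,0],1}$ is bounded if $m>0$, equals $\gamma h(L)$ if $m=0$, and is of exact order $e^{|m|L}$ if $m<0$. Theorem \ref{thm:main} thus decides every case except $m=p<0$, which is covered by Theorem \ref{thm:ver}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have shown that two indices of the temperature govern the well-posedness of exploratory CRRA utility maximization. For $0<p<1$, they give a necessary and sufficient condition at every horizon. For $p\le0$, they determine whether all, some or none of the positive multiples of a temperature give a well-posed problem. We have also solved the homogeneous problem over the full range of Tsallis indices.

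Two questions are not settled here. When $p\le0$ and $0<\Lambda_0<\infty$, we locate the critical multiple of a general temperature only up to a constant factor. The exact threshold requires the asymptotics of Theorem \ref{thm:critical}, and the threshold case itself is decided only for $\gamma w^p$. Also, for a general temperature we prove finiteness of the value, but not the existence of an optimal control.

\section{Appendix}

The letter $C$ denotes a positive constant that may change from line to line. It may depend on all the data and on auxiliary parameters that have been fixed, but not on the control or on a running index. The constants $c_0,C_1,C_2,C_3$ depend only on the market, $p$, $\beta$ and $T$. We use the It\^o--Tanaka formula, the occupation formula and the Green function of a one-dimensional diffusion as in \cite[Chapters VI and VII]{ry}. We abbreviate
\[
A=\kappa\sqrt{2T},\qquad N(L)=\|\lambda_-\|_{[-L,0],1},\qquad
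R_n=\|\lambda_+\|_{I_n,1/n},\qquad \bar U(L)=1+|U_p(e^{-L})|.
\]

\subsection{Proofs of Lemmas \ref{lem:entropy} and \ref{lem:norm}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:entropy}]
Since $\beta>d/(d+2)$, both $m_2=\int|\xi|^2\rho$ and $\int\rho^\beta$ are finite. For every such $\beta$,
\[
\rho^\beta=Z^{1-\beta}\big(1-(\beta-1)b_\beta|\xi|^2\big)\rho,\qquad
\nabla\rho^\beta=-2\beta b_\beta Z^{1-\beta}\rho\,\xi.
\]
The identity $\int\xi\cdot\nabla\rho^\beta=-d\int\rho^\beta$ gives $2\beta b_\beta m_2=d(1-(\beta-1)b_\beta m_2)$. Hence $m_2=1$ and $\int\rho^\beta=2\beta b_\beta Z^{1-\beta}/d$. A change of variables shows that $\pi^*=\pi^{x,v}$ has moments $(x,v)$ and entropy $h(v)$.

On $\{\pi^*>0\}$, the derivative $H_\beta'(\pi^*(u))$ equals a function $P(u)$ that is affine in $|\sigma^\top u-x|^2$. On $\{\pi^*=0\}$, which is nonempty only for $\beta>1$, we have $H_\beta'(0)\le P(u)$. By strict concavity, any density $\pi$ satisfies
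\[
H_\beta(\pi)\le H_\beta(\pi^*)+P\,(\pi-\pi^*),
\]
with equality only where $\pi=\pi^*$. If $\pi$ has moments $(x,v)$, the last term integrates to zero.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:norm}]
1. We have $g(z)=\sup_{v>0}(h(v)-z)^+/v$. This gives $g(0)>0$ and \eqref{eq:young}. If $\beta=1$, then $h(v)-z=h(e^{-2z/d}v)$. If $\beta\ne1$ and $s=1-(\beta-1)z>0$, then $h(v)-z=s\,h(s^{-1/\alpha}v)$. If $s\le0$, then $h<z$ everywhere. The formulas for $g$ follow.

2. Monotonicity follows from $fg(c/f)=\max_q\{f\varphi(q)-cq\}\ge0$ and $\varphi\ge0$. Rescaling $c$ gives homogeneity, and $c=0$ gives the upper bound. Suppose that $\|f\|_{I',\tau}<M$ for all bounded $I'\subset I$. Since $g$ is nonincreasing, $\int_{I'}fg(M/(\tau f))\le M$ for all such $I'$. By monotone convergence, $\|f\|_{I,\tau}\le2M$.

3. Integrating $f\varphi(q)\le cq+fg(c/f)$ shows that $\|f\|_{I,\tau}$ is an upper bound. The function $\varphi$ is continuous and strictly concave. Hence the maximizer $q(z)$ in the definition of $g(z)$ is unique, is continuous in $z$, and tends to zero as $z\to\infty$. Thus $c\mapsto\int_Iq(c/f)\,dy$ is continuous and tends to zero. If its value at zero is at most $\tau$, take $c=0$. Otherwise choose $c$ so that it equals $\tau$. In both cases
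\[
\int_If\varphi(q(c/f))\,dy=c\tau+\int_Ifg(c/f)\,dy\ge\|f\|_{I,\tau}.
\]
The formula for $f=1$ follows from Jensen's inequality, since $\varphi$ increases near zero.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}: Finiteness}\label{app:upper}

For $\pi\in\Pi_0$ and an interval $I$, put
\[
\mathcal R(I)=\E\int_0^T\one_I(Y_t)\lambda(W_t)h^+(v_t)\,dt,\qquad
J^+(\pi)=\E U_p(W_T)+\mathcal R(\R).
\]
Lemma \ref{lem:entropy} gives $J\le J^+$ on $\Pi$. Under the finiteness hypotheses of the theorem, we prove the stronger statement
\begin{equation}\label{eq:strong}
\sup_{\pi\in\Pi_0}J^+(\pi)<\infty.
\end{equation}

\medskip\noindent\textbf{Step 1: moment bounds.}
For $0<\nu<1$, set $k(\nu)=\nu r^++\nu\kappa^2/(2(1-\nu))$. If $\kappa=0$, we also allow $\nu=1$, with $k(1)=r^+$. By \eqref{eq:Y},
\begin{equation}\label{eq:k}
\nu\Big(r+\eta\cdot x_t-\frac{1-\nu}{2}a_t\Big)\le k(\nu).
\end{equation}
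So $e^{-k(\nu)t}W_t^\nu$ is a positive local supermartingale, and hence a supermartingale. If $0<p<1$, its maximal inequality with $\nu\in(p,1)$ gives
\begin{equation}\label{eq:maxpos}
\E\sup_{t\le T}W_t^p\le C.
\end{equation}
If $p<0$, conditional Jensen's inequality gives
\[
\E[W_T^{p/2}\mid\mathcal F_t]\ge\big(\E[W_T^{1/2}\mid\mathcal F_t]\big)^p\ge e^{pk(1/2)T}W_t^{p/2}.
\]
Doob's $L^2$ inequality then yields
\begin{equation}\label{eq:maxneg}
\E\sup_{t\le T}W_t^p\le4e^{2|p|k(1/2)T}\,\E W_T^p<\infty.
\end{equation}
If $p=0$, put
\[
D(t)=\frac12\E\int_0^ta_s\,ds,\qquad
\mathcal E=|Y_0|+|r|T+(\kappa\sqrt T+2)\sqrt{2D(T)}.
\]
From \eqref{eq:Y} and the inequalities of Cauchy--Schwarz and Doob,
\begin{equation}\label{eq:maxlog}
\E\sup_{s\le t}|Y_s|\le D(t)+\mathcal E,\qquad\E Y_T\le-D(T)+\mathcal E.
\end{equation}
Note that $\mathcal E\le C+D(T)/2$. With $L^*=\sup_{t\le T}Y_t^-$, the bounds \eqref{eq:maxneg} and \eqref{eq:maxlog} show that, for every $p\le0$,
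\begin{equation}\label{eq:max}
\E\bar U(L^*)\le C-C_1\E U_p(W_T)
\end{equation}
for some $C_1>0$.

\medskip\noindent\textbf{Step 2: local times.}
Let $\ell^b$ be the local time of $Y$ at $b$. For Borel $f\ge0$,
\begin{equation}\label{eq:occ}
\int_0^Tf(Y_t)a_t\,dt=\int_\R f(b)\ell_T^b\,db.
\end{equation}
Apply the It\^o--Tanaka formula to $\psi_b(y)=e^{\nu\min\{y-b,0\}}$. Its derivative is bounded and jumps by $-\nu$ at $b$, and the stochastic integral is a martingale. By \eqref{eq:k} and $\psi_b\ge0$, every stopping time $\varrho\le T$ satisfies
\begin{equation}\label{eq:lt}
\frac\nu2\E[\ell_T^b-\ell_\varrho^b]\le
\E\Big[\one_{\{\varrho<T\}}\psi_b(Y_\varrho)+k(\nu)\int_\varrho^T\psi_b(Y_t)\one_{\{Y_t\le b\}}\,dt\Big].
\end{equation}
Let $I$ be a closed interval and $\varrho_I$ its hitting time. Taking $\nu=1/2$ and $\varrho=\varrho_I\wedge T$ gives
\[
\E\ell_T^b\le4\big(1+k(1/2)T\big)\PP(\varrho_I<T),\qquad b\in I.
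\]
The expected time spent in $I$ is at most $T\,\PP(\varrho_I<T)$. Use \eqref{eq:young}, $v_t\le a_t$ and \eqref{eq:occ}, and then minimize over $c$. This gives
\begin{equation}\label{eq:block}
\mathcal R(I)\le C_2\,\PP(\varrho_I<T)\,\|\lambda_-\|_{I,1}.
\end{equation}
In particular, $\mathcal R(I)\le C$ for each fixed compact interval $I$.

\medskip\noindent\textbf{Step 3: small wealth.}
We claim that
\begin{equation}\label{eq:low}
\E U_p(W_T)+\mathcal R((-\infty,1])\le C.
\end{equation}
If $0<p<1$ and $\Lambda_0<\infty$, then $\|\lambda_-\|_{(-\infty,0],1}<\infty$ by Lemma \ref{lem:norm}. The claim follows from \eqref{eq:maxpos} and \eqref{eq:block}.

Let $p\le0$ and $\Lambda_0<c_*:=1/(4C_1C_2)$. Choose $L_0\ge0$ such that $N(L)\le c_*\bar U(L)$ for $L\ge L_0$. The function $\bar U$ increases continuously to infinity on $[0,\infty)$, so we can define $L_j$ by $\bar U(L_j)=2^j\bar U(L_0)$. Applying \eqref{eq:block} to each $[-L_{j+1},-L_j]$, and then \eqref{eq:max}, we obtain
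\begin{align*}
\mathcal R((-\infty,-L_0])&\le2C_2c_*\sum_{j\ge0}\bar U(L_j)\,\PP(L^*\ge L_j)\\
&\le4C_2c_*\,\E\bar U(L^*)\le C-\E U_p(W_T).
\end{align*}
Adding the compact interval $[-L_0,1]$ proves \eqref{eq:low}.

\medskip\noindent\textbf{Step 4: an occupation bound at the critical weight.}
Let $\kappa>0$ and $F(y)=e^{y-A\sqrt y}$ for $y\ge0$. We show that
\begin{equation}\label{eq:key}
\E\int_0^T\Big(1+\sqrt{Y_t^+}\Big)F(Y_t^+)\,dt\le C.
\end{equation}
Let $X=\log(W+M)$, where $M\ge e$ will be chosen large. With $\vartheta=W/(W+M)$ and $\tilde a=\vartheta^2a$,
\[
dX_t=\big(\tilde r_t-\tfrac12\tilde a_t\big)dt+\sqrt{\tilde a_t}\,dB_t,\qquad
\tilde r_t=\vartheta_t(r+\eta\cdot x_t)\le r^++\kappa\sqrt{\tilde a_t}.
\]
Since $0\le X-Y^+\le\log(1+M)$, it suffices to bound $\E\int_0^T\sqrt{X_t}F(X_t)\,dt$.

For a second large constant $M'$, and for $0\le t\le T$ and $y\ge\log M$, define
\[
\zeta=\frac{\kappa(T-t)\sqrt y}{\sqrt{2T}},\qquad
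S(t,y)=y-\kappa\sqrt{2ty}-te^{-\zeta}-M'\sqrt t,\qquad
\varepsilon=\kappa\sqrt{\frac t{2y}}.
\]
We have
\[
\partial_y(te^{-\zeta})=-\frac{t\zeta e^{-\zeta}}{2y},\qquad
\partial_{yy}(te^{-\zeta})=\frac{t\zeta(1+\zeta)e^{-\zeta}}{4y^2}.
\]
Both expressions are $O(t/y)=O(\varepsilon^2)$. Hence, uniformly in $0<t\le T$ and in $M'$,
\[
S_y=1-\varepsilon+O(\varepsilon^2),\qquad
\Gamma:=S_y-S_y^2-S_{yy}=\varepsilon\big(1+O(y^{-1/2})\big).
\]
Fix $M$ so large that, for $y\ge\log M$,
\[
0\le S_y\le1,\qquad\Gamma>0,\qquad
\frac{\kappa^2}{2\Gamma}\le\kappa\sqrt{\frac y{2t}}+\frac C{\sqrt t}.
\]
The time derivative is
\[
\partial_tS=-\kappa\sqrt{\frac y{2t}}-e^{-\zeta}\Big(1+\frac{\kappa t\sqrt y}{\sqrt{2T}}\Big)-\frac{M'}{2\sqrt t}.
\]
Therefore, if $M'$ is large enough, the drift of $e^{S(t,X_t)}$, evaluated at $y=X_t$, satisfies
\begin{align*}
e^S\Big(\partial_tS+\tilde rS_y-\frac{\tilde a}2\Gamma\Big)
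&\le e^S\Big(\partial_tS+r^++\frac{\kappa^2}{2\Gamma}\Big)\\
&\le-e^S\Big(1+\frac{\kappa t}{\sqrt{2T}}\sqrt y\,e^{-\zeta}\Big)
\le-C^{-1}\sqrt y\,e^{S-\zeta}.
\end{align*}
The last inequality is immediate for $t\ge T/2$. For $t\le T/2$, it holds because $\sqrt y\,e^{-\zeta}$ is bounded. Moreover, $A\sqrt y-\kappa\sqrt{2ty}\ge\zeta$, so $F(y)\le Ce^{S-\zeta}$. The drift is thus at most $-C^{-1}\sqrt{X_t}F(X_t)$.

It\^o's formula applies from time zero, since $\partial_tS=O(t^{-1/2})$ locally uniformly in $y$. The process $e^{S(t,X_t)}$ is positive and starts at $w+M$. Localization and monotone convergence prove \eqref{eq:key}.

\medskip\noindent\textbf{Step 5: large wealth.}
We show that
\begin{equation}\label{eq:high}
\mathcal R([1,\infty))\le C\Lambda_\infty(T).
\end{equation}
By \eqref{eq:young} and \eqref{eq:occ}, for every interval $I$ and $c\ge0$,
\begin{equation}\label{eq:weighted}
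\mathcal R(I)\le c\,\E\int_0^Te^{Y_t}\one_I(Y_t)\,dt
+\int_I\lambda_+(b)\,g\Big(\frac c{\lambda_+(b)}\Big)e^b\,\E\ell_T^b\,db.
\end{equation}
If $\kappa=0$, then $\E W_t\le C$ by Step 1. Take $\nu=1$ and $\varrho=0$ in \eqref{eq:lt}. Since $e^b\psi_b(y)\le e^y$, we get $e^b\E\ell_T^b\le C$, and \eqref{eq:high} follows.

Let $\kappa>0$. For $b\in I_n$, take $\nu=1-\varepsilon_0/(n+1)$, where $\varepsilon_0=\min\{1/2,A/4\}$. Then $\nu\ge1/2$ and $k(\nu)\le Cn$. Put
\[
\chi_n(y)=F(y^+)\exp\Big(-\frac A2\big(n+1-\sqrt{y^+}\big)\Big)\one_{\{y\le(n+1)^2\}}.
\]
For $0\le y\le b$, we have
\[
e^b\psi_b(y)=e^{y+(1-\nu)(b-y)},\qquad(1-\nu)(b-y)\le\frac A2(n+1-\sqrt y).
\]
Since $\psi_b$ is nondecreasing, it follows that
\[
e^b\psi_b(y)\le e^{A(n+1)}\chi_n(y)\qquad\text{for all }y\le b.
\]
Taking $y=b$ shows that $e^y\one_{I_n}(y)\le e^{A(n+1)}\chi_n(y)$. Taking $y=Y_0$ shows that $e^b\psi_b(Y_0)\le Ce^{An/2}$; the finitely many $n$ with $n^2<Y_0$ are absorbed into $C$. Set
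\[
m_n=e^{-An/2}+n\,\E\int_0^T\chi_n(Y_t)\,dt.
\]
These estimates and \eqref{eq:lt}, with $\varrho=0$, give
\[
\E\int_0^Te^{Y_t}\one_{I_n}(Y_t)\,dt\le\frac{Ce^{An}m_n}n,\qquad
\sup_{b\in I_n}e^b\,\E\ell_T^b\le Ce^{An}m_n.
\]
Minimizing over $c$ in \eqref{eq:weighted}, we obtain $\mathcal R(I_n)\le Ce^{An}R_nm_n\le C\Lambda_\infty(T)m_n$. Finally,
\[
\sum_{n\ge1}n\chi_n(y)\le C\big(1+\sqrt{y^+}\big)F(y^+),
\]
so $\sum_nm_n\le C$ by \eqref{eq:key}. This proves \eqref{eq:high}. Together with \eqref{eq:low}, it proves \eqref{eq:strong}.\qed

\subsection{Proof of Theorem \ref{thm:main}: Divergence}\label{app:lower}

We first show that a fixed fraction of $\|f\|_{I,\tau}$ can be earned by crossing $I$.

\begin{lemma}\label{lem:cross}
Let $f$ be a positive bounded Borel function on $I=[b_1,b_2]$, extended by zero outside $I$. Let $\tau>0$ and $0<\theta\le1$. There is a bounded Lipschitz function $v:\R\to[v_0,\infty)$ with the following property. Use the control $\pi^{0,v(Y_t)}$, and let $\varrho$ be the minimum of $\theta\tau$ and the exit time of $Y$ from $(b_1-1,b_2+1)$. Then
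\begin{align}
\E_{Y_0=b_2}\int_0^\varrho f(Y_t)h(v(Y_t))\,dt&\ge c_0\theta\|f\|_{I,\tau},\label{eq:down}\\
\E_{Y_0=b_1}\int_0^\varrho e^{Y_t-b_1}f(Y_t)h(v(Y_t))\,dt&\ge c_0\theta e^{-|r|\tau}\|f\|_{I,\tau},\label{eq:up}
\end{align}
where $c_0>0$ depends only on $r$ and $v_0$.
\end{lemma}

\begin{proof}
Write $(j_-,j_+)=(b_1-1,b_2+1)$. Take a maximizer in Lemma \ref{lem:norm}(3), extend it by zero, mollify it, and take the maximum with a small positive constant. By dominated convergence, this gives a Lipschitz function $q:\R\to(0,1/v_0]$, bounded away from zero, such that
\[
\int_{j_-}^{j_+}q\,dy\le2\tau,\qquad\int_If\varphi(q)\,dy\ge\frac12\|f\|_{I,\tau}.
\]
Let $M_0=\max\{192,4|r|/v_0\}$, $M=M_0/\theta$ and $v=M/q$. Since $h$ increases,
\[
\Xi:=\int_I\frac{fh(v)}v\,dy\ge\frac{\|f\|_{I,\tau}}{2M}.
\]
The equation $dY=(r-v(Y)/2)\,dt+\sqrt{v(Y)}\,dB$ has Lipschitz coefficients. Its scale function $s$ satisfies $s''/s'=1-2r/v\in[1/2,3/2]$. If $\varrho_0$ is the exit time from $(j_-,j_+)$, then for Borel $\phi\ge0$,
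\[
\E_y\int_0^{\varrho_0}\phi(Y_t)\,dt=\int_{j_-}^{j_+}\mathcal G(y,b)\frac{\phi(b)}{v(b)}\,db,
\]
where
\[
\mathcal G(y,b)=\frac{2\,[s(y\wedge b)-s(j_-)]\,[s(j_+)-s(y\vee b)]}{s'(b)\,[s(j_+)-s(j_-)]}.
\]
The bounds on $s''/s'$ give $s(b)-s(j_-)\le2s'(b)$ for all $b\in(j_-,j_+)$. They also give $s(b)-s(j_-)\ge s'(b)/2$ for $b\in I$, and $s(j_+)-s(b_2)\ge s'(b_2)$. Consequently,
\[
\mathcal G\le4,\qquad\mathcal G(b_2,b)\ge\frac13\quad(b\in I).
\]
In particular, $\E\varrho_0\le8\tau/M$, so $\PP(\varrho_0>\theta\tau)\le8/M_0\le1/24$. Starting from $b_2$, the expected integral of $fh(v)$ up to $\varrho_0$ is at least $\Xi/3$. By the Markov property, the part after time $\theta\tau$ is at most $4\Xi/24$. At least $\Xi/6$ remains, which proves \eqref{eq:down} with $c_0=1/(12M_0)$.

For \eqref{eq:up}, change measure by the martingale $e^{-rt}W_t/W_0$. Under the new measure, $-Y$ has drift $-r-v(Y)/2$ and starts at the right endpoint of $-I$. The preceding argument applies to it. The change of measure leaves a factor $e^{rt}\ge e^{-|r|\tau}$ in the integral.
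\end{proof}

In the rest of this subsection, every control has the form $\pi^{x_t,v_t}$ with $x_t,v_t$ bounded and $v_t\ge v_0$. Its entropy is nonnegative and vanishes when $Y$ is outside a compact set, so it is admissible. We also use a direct consequence of the lognormal law of idle wealth. For $L\ge0$, if the idle control is used from a stopping time $\varrho\le T$ onwards, then
\begin{equation}\label{eq:idle}
\E[U_p(W_T)\mid\mathcal F_\varrho]\ge-C_3\bar U(L)\qquad\text{on }\{Y_\varrho\ge-L-1\}.
\end{equation}

\medskip\noindent\textbf{The index at zero.}
Let $\theta=\min\{1,T/2\}$. Start with the idle control, and let $E$ be the event that $Y$ hits zero by time $T/2$. Then $\PP(E)>0$. On $E$, switch at the hitting time to the control of Lemma \ref{lem:cross}, with $I=[-L,0]$, $f=\lambda_-$ and $\tau=1$. When that control stops, return to the idle control. By \eqref{eq:down} and \eqref{eq:idle},
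\[
J\ge\PP(E)\big(c_0\theta N(L)-C_3\bar U(L)\big)-C.
\]
This is unbounded in $L$ if $\Lambda_0=\infty$. If $p\le0$, then $\bar U(L)\to\infty$, so it is unbounded whenever $\Lambda_0>C_*:=\max\{c_*,C_3/(c_0\theta)\}$.

\medskip\noindent\textbf{The index at infinity when $\kappa=0$.}
Use the same construction with the hitting level $1$, the interval $[1,L]$ and $f=\lambda_+$. At the end of the crossing, $Y\ge0$. By \eqref{eq:up} and \eqref{eq:idle},
\[
J\ge C^{-1}\|\lambda_+\|_{[1,L],1}-C.
\]
If $\Lambda_\infty(T)=\infty$, this is unbounded in $L$ by Lemma \ref{lem:norm}(2).

\medskip\noindent\textbf{The index at infinity when $\kappa>0$.}
For large $n$, consider the constant control $\pi^{x,v_0}$ with $x=n\sqrt{2/T}\,\eta/\kappa$. Under it, $Y$ is a Brownian motion with variance rate $a=2n^2/T+v_0$ and drift $-\mu_n$, where
\[
\mu_n=\frac{n^2-An}T+O(1),\qquad\nu_n:=\frac{2\mu_n}a=1-\frac An+O(n^{-2}).
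\]
The process $e^{\nu_n(Y_t-Y_0)}$ is a martingale. Under the corresponding measure $\Q_n$, the drift of $Y$ is $+\mu_n$. Put $t_n=T-1/n$. Then
\[
\frac{Y_0+\mu_nt_n-n^2}{\sqrt{at_n}}\longrightarrow-\frac{A+1/T}{\sqrt2},
\]
so $\Q_n(Y_{t_n}\ge n^2)$ has a positive limit. Also,
\[
\Q_n\Big(\inf_{t\le T}Y_t\le Y_0-L\Big)\le e^{-\nu_nL}.
\]
Fix $L$ large, independently of $n$. Let $E_n$ be the event that $Y$ hits $n^2$ by time $t_n$ and before it hits $Y_0-L$. Then $\Q_n(E_n)\ge C^{-1}$ for large $n$. Optional stopping gives
\[
\PP(E_n)=e^{-\nu_n(n^2-Y_0)}\Q_n(E_n)\ge C^{-1}e^{-n^2+An}.
\]

Run this constant control until $Y$ leaves $(Y_0-L,n^2)$ or time $t_n$ is reached. On $E_n$, continue with the control of Lemma \ref{lem:cross} for $I=I_n$, $f=\lambda_+$, $\tau=1/n$ and $\theta=1$. In every case, finish with the idle control. The idle phase starts from $Y\ge Y_0-L$, so $\E U_p(W_T)\ge-C$ uniformly in $n$. By \eqref{eq:up},
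\[
J\ge C^{-1}\PP(E_n)e^{n^2}R_n-C\ge C^{-1}e^{An}R_n-C.
\]
Each $R_n$ is finite. Hence the right side is unbounded as $n\to\infty$ if $\Lambda_\infty(T)=\infty$.\qed

\subsection{Proof of Theorem \ref{thm:critical}}\label{app:critical}

We record a computation that holds for all $p\ne0$. Let $z$ solve \eqref{eq:ode}, and put $\Phi(t,w)=\gamma z(T-t)w^p/p$. Writing $z$ for $z(T-t)>0$, It\^o's formula shows that the drift of $\Phi(t,W_t)$ is
\begin{equation}\label{eq:drift}
-\gamma W_t^p\Big(G(z)+\frac{1-p}2z\big(|x_t-\hat x|^2+v_t\big)\Big)
=-\gamma W_t^p\big(\HH(\pi_t)+\Delta_t\big),
\end{equation}
where
\begin{equation}\label{eq:gap}
\Delta_t=\frac{1-p}2z|x_t-\hat x|^2+\Big[G(z)-h(v_t)+\frac{1-p}2zv_t\Big]+\big[h(v_t)-\HH(\pi_t)\big].
\end{equation}
Each of the three terms in \eqref{eq:gap} is nonnegative.

\medskip\noindent\textbf{The case $p<0$ and $T<\delta(\gamma)$.}
By continuous dependence in \eqref{eq:ode}, there is $\theta\in(0,1)$ with $\delta(\gamma/\theta)>T$. Choose $\varepsilon\in(0,\gamma)$ with $2\varepsilon g(0)/(1-\theta)<c_*$, and put $\gamma'=(\gamma-\varepsilon)/\theta$. By comparison of solutions, $\delta(\gamma')>T$. Choose $w_1\le1$ such that $|\lambda(w)-\gamma w^p|\le\varepsilon w^p$ for $w\le w_1$.

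Let $\pi\in\Pi$, and use \eqref{eq:drift} with $\gamma'$ in place of $\gamma$. On $\{W_t\le w_1\}$, the drift is at most $-\gamma'W_t^p\HH(\pi_t)$, which is integrable there by admissibility. On $\{W_t>w_1\}$, it is at most $Cw_1^p$. Localization and \eqref{eq:maxneg} give
\begin{equation}\label{eq:part}
\E\Big[U_p(W_T)+\gamma'\int_0^TW_t^p\HH(\pi_t)\one_{\{W_t\le w_1\}}\,dt\Big]\le C.
\end{equation}
Define
\[
\tilde\lambda(w)=\frac{2\varepsilon w^p\one_{\{w\le w_1\}}+\lambda(w)\one_{\{w>w_1\}}}{1-\theta}.
\]
Its index at infinity is finite. By Lemma \ref{lem:norm}(2), its index at zero is at most $2\varepsilon g(0)/(1-\theta)<c_*$. Moreover,
\[
\lambda(W_t)\HH(\pi_t)\le\theta\gamma'W_t^p\HH(\pi_t)\one_{\{W_t\le w_1\}}+(1-\theta)\tilde\lambda(W_t)h^+(v_t).
\]
Thus $J(\pi)$ is at most $\theta$ times the left side of \eqref{eq:part}, plus $1-\theta$ times the functional $J^+(\pi)$ for $\tilde\lambda$. The latter is bounded by \eqref{eq:strong}.

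\medskip\noindent\textbf{The case $p<0$ and $T>\delta=\delta(\gamma)$.}
Fix $T'\in(\delta,T)$. Over the horizon $T'$, use $\pi^{\hat x,v(s)}$ when the remaining time is $s$, where
\[
v(s)=\hat v(z(s))\quad(s\le\delta-\varepsilon),\qquad v(s)=2v_0\quad(s>\delta-\varepsilon).
\]
For the temperature $\gamma w^p$, its reward is $\gamma\tilde z(T')w^p/p$, where
\[
\tilde z'=p\Big[\Big(\bar r-\frac{1-p}2v(s)\Big)\tilde z+h(v(s))\Big],\qquad\tilde z(0)=1/\gamma.
\]
We have $\tilde z(\delta-\varepsilon)=z(\delta-\varepsilon)\to0$ as $\varepsilon\downarrow0$. After $\delta-\varepsilon$, the equation has constant coefficients, independent of $\varepsilon$, and the negative forcing term $ph(2v_0)$. We can therefore fix $\varepsilon$ so that $\tilde z(T')<0$. The reward is then $jw^p$ with $j>0$.

Modify this control by switching permanently to the idle control as soon as $W\ge1$. Let $\tilde J(w)$ be its reward for the temperature $\lambda$. Before the switch, $W_t=wZ_t$, where $Z$ does not depend on $w$ and $\E\sup_tZ_t^p<\infty$. Also, $\lambda(w)\le Cw^p$ on $(0,1]$, and the conditional expected utility after a switch is bounded. Hence $\tilde J(w)\ge-C(1+w^p)$ for all $w$, and dominated convergence gives $w^{-p}\tilde J(w)\to j$ as $w\downarrow0$. It follows that
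\[
\tilde J(w)\ge\frac j2w^p-C\qquad\text{for all }w>0.
\]
Now use $\pi^{x,v_0}$ on $[0,T-T']$, followed by the modified control. The resulting control is admissible, and its reward is at least
\[
\frac j2w^p\exp\Big\{p(T-T')\Big(r+\eta\cdot x-\frac{1-p}2(|x|^2+v_0)\Big)\Big\}-C.
\]
This tends to infinity as $|x|\to\infty$.

\medskip\noindent\textbf{The case $p=0$ and $\Theta<1$.}
Choose $\gamma'>\gamma$ and $\varepsilon>0$ such that $\Theta':=\Theta\gamma'/\gamma+2\varepsilon<1$. There is $L$ such that, for $y\ge L$ and $v>0$,
\[
\lambda(e^{-y})h^+(v)\le\begin{cases}
\gamma'y+\varepsilon v,&\beta\ge1,\\
\gamma'y^{1-\alpha}v^\alpha,&\beta<1.
\end{cases}
\]
For $\beta\ge1$, this follows from $h^+(v)\le h(y)+h'(y)v$ and $yh'(y)/h(y)\to0$. For $\beta<1$, it follows from the formula for $h$.

By \eqref{eq:block} and \eqref{eq:high}, $\mathcal R([-L,\infty))\le C$. We claim that
\[
\mathcal R((-\infty,-L])\le\Theta'\big(D(T)+\mathcal E\big).
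\]
For $\beta\ge1$, this is immediate from \eqref{eq:maxlog}. For $\beta<1$, put $P(t)=(D(t)+\mathcal E)^{1/\alpha}$. The inequalities of H\"older and Jensen bound the left side by
\[
\gamma'\int_0^T(D+\mathcal E)^{1-\alpha}(2D')^\alpha\,dt
=\gamma'\int_0^T(2\alpha P')^\alpha\,dt
\le\gamma'(2\alpha)^\alpha T^{1-\alpha}\big(D(T)+\mathcal E\big),
\]
which proves the claim. Using \eqref{eq:maxlog} again,
\[
J\le C-(1-\Theta')D(T)+2\mathcal E.
\]
This is bounded above, because $\mathcal E\le C(1+\sqrt{D(T)})$.

\medskip\noindent\textbf{The case $p=0$ and $\Theta>1$.}
Put $\bar\alpha=\max\{\alpha,0\}$. There is $\phi\in C^1([0,T])$ with $\phi(0)=0$, $\phi(T)=1$, $\phi'>0$ and
\[
\Theta_\phi:=\gamma\int_0^T\phi^{1-\bar\alpha}(2\phi')^{\bar\alpha}\,dt>1.
\]
Indeed, take $\phi(t)$ proportional to $(t+\varepsilon)^m-\varepsilon^m$, with $m=\alpha$ if $\alpha>0$ and with a small $m>0$ otherwise. By Fatou's lemma, the lower limit of $\Theta_\phi$ as $\varepsilon\downarrow0$ is at least $\Theta$ in the first case and $\Theta/(1+m)$ in the second.

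For large $n$, we have $2n\phi'\ge v_0$. Under $\pi^{0,2n\phi'(t)}$, log-wealth is
\[
Y_t^n=Y_0+rt-n\phi(t)+\sqrt n\int_0^t\sqrt{2\phi'(s)}\,dB_s.
\]
Thus $-Y^n/n\to\phi$ uniformly, almost surely. The formula for $h$, the hypothesis on $\lambda$ and Fatou's lemma give
\[
\liminf_{n\to\infty}\xi_n\ge\Theta_\phi\quad\text{a.s.},\qquad
\xi_n:=\frac1n\int_0^T\lambda(e^{Y_t^n})h(2n\phi'(t))\,dt\ge0.
\]
Switch permanently to the idle control when $W$ reaches a level $M>w$. The resulting control is admissible, since $\lambda(w)\le C(1+|\log w|)$ on $(0,M]$. The probability of a switch is at most $we^{r^+T}/M$, and $\E Y_T\ge Y_0+rT-n$. Since $\E(\Theta_\phi-\xi_n)^+\to0$, we obtain
\[
\liminf_{n\to\infty}\frac Jn\ge\Big(1-\frac{we^{r^+T}}M\Big)\Theta_\phi-1.
\]
The right side is positive for large $M$.\qed

\subsection{Proof of Theorem \ref{thm:ver}}\label{app:ver}

Since $p<1$, we have $\Lambda_\infty(T)<\infty$. Part 3 thus follows from Theorem \ref{thm:critical}.

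Let $T\le\delta=\delta(\gamma)$. If $T=\delta$, set $z(\delta)=0$; the function $z$ is then monotone and absolutely continuous on $[0,\delta]$. For $\pi\in\Pi$, apply \eqref{eq:drift} up to a localizing sequence. We pass to the limit using \eqref{eq:maxpos} or \eqref{eq:maxneg} for $\Phi$, admissibility for the entropy term, and monotone convergence for $\Delta$. This gives
\begin{equation}\label{eq:identity}
J(\pi)=\gamma z(T)\frac{w^p}p-\gamma\,\E\int_0^TW_t^p\Delta_t\,dt.
\end{equation}
By \eqref{eq:gap} and Lemma \ref{lem:entropy}, $\Delta=0$ almost everywhere if and only if $\pi$ is the control \eqref{eq:optimal}. When $T<\delta$, this control has a deterministic variance in a compact subset of $(0,\infty)$, so it is admissible. This proves part 1.

Let $T=\delta<\infty$. Then \eqref{eq:identity} gives $V\le0$. Use the idle control on $[0,\varepsilon]$, followed by the optimal control for the horizon $\delta-\varepsilon$. The reward is $\gamma z(\delta-\varepsilon)\E W_\varepsilon^p/p$, which tends to zero. Hence $V=0$.

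An optimal control must be \eqref{eq:optimal}, and its admissibility requires
\[
\int_0^\delta\hat v(z(s))\,ds=\frac1{|p|}\int_0^{1/\gamma}\frac{\hat v(z)}{\bar rz+G(z)}\,dz<\infty.
\]
As $z\downarrow0$, the last integrand is of exact order
\[
z^{-1/(1-\alpha)}\quad(\beta>1),\qquad\frac1{z\log(1/z)}\quad(\beta=1),\qquad\frac1z\quad(\beta<1).
\]
Since $\alpha<0$ in the first case, the integral is finite exactly when $\beta>1$. The variance is then deterministic, integrable and bounded away from zero. Consequently the entropy is bounded and $\sup_t\E W_t^p<\infty$, so \eqref{eq:optimal} is admissible. This proves part 2.\qed

\end{document}
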